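# The Approximation Threshold of Best Consensus Motifs without Variable Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best consensus motif (BCM) problem asks for a motif that accepts the first string and rejects the second in as many as possible of $m$ given pairs. Tateishi, Maruyama and Miyano proved it NP-complete for the type $\Omega_1$ of symbol classes and for the type $\Omega_\infty$, which also has gaps of variable length. Their theorem holds for binary *product samples*, in which every positive example is paired with every negative example. We show that on product samples the approximation threshold for $\Omega_1$ is $m^{1/4}$. A deterministic polynomial-time algorithm achieves ratio $16m^{1/4}$, while ratio $m^{1/4-\varepsilon}$ is NP-hard for every $\varepsilon>0$, already for binary strings. For $\Omega_\infty$ on binary product samples, ratio $2-\varepsilon$ is NP-hard. However, variable gaps make approximation much easier: for every product sample of nonempty strings we construct, in polynomial time, a motif of type $\Omega_\infty$ that is correct on $\Omega(m/\log m)$ pairs.

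**Keywords:** approximation algorithms, hardness of approximation, motif discovery

## 1 Introduction

A pattern in the PROSITE database [4] describes a protein family by classes of admissible residues and by gaps between them. In C-$x(2,4)$-[DE], for example, C is followed by two to four arbitrary residues and then by D or E. A useful pattern should match members of the family and fail to match other sequences.

Tateishi, Maruyama and Miyano [11] formalized this task as the *best consensus motif* (BCM) problem. The input is a set $S$ of $m$ pairs, each consisting of a positive and a negative example. A pair is *good* for a motif that accepts the former and rejects the latter, and the number of good pairs is to be maximized. Motifs of type $\Omega_1$ consist of symbol classes, and those of type $\Omega_\infty$ may also have variable gaps. When the data are two disjoint sets $P$ and $N$ of sequences, the input is the *product sample* $S=P\times N$.

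The main theorem of [11] states that the problem is NP-complete for both types, even on binary product samples. That paper also gives a greedy algorithm for $\Omega_1$, tested experimentally in [12], whose guarantee decreases exponentially with the length of the strings. It asks for a better algorithm for $\Omega_1$, and for any algorithm with a good guarantee for $\Omega_\infty$.

We strengthen both parts of that theorem under the same restrictions, and we answer both questions for product samples. For these samples the results are as follows.

| Type | NP-hard ratio (binary alphabet) | Polynomial-time ratio |
|---|---|---|
| $\Omega_1$ | $m^{1/4-\varepsilon}$ | $16m^{1/4}$ |
| $\Omega_\infty$ | $2-\varepsilon$ | $O(\log m)$ |

Thus the exponent $1/4$ is optimal for $\Omega_1$ unless P = NP, and the richer type is the easier one to approximate. We also observe that for $\Omega_1$ on arbitrary samples even the ratio $m^{1-\varepsilon}$ is NP-hard. All reductions and algorithms are deterministic.

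The closest hardness results known to us concern monomials, which are the binary motifs of type $\Omega_1$. Feldman [8] proved that maximizing agreements with a monomial is NP-hard within $2-\varepsilon$, and Feldman, Guruswami, Raghavendra and Wu [9] extended this to halfspace hypotheses. Agreement is the sum of the two numbers whose product we maximize, and those gaps translate into only a constant factor for the product. The exponent $1/4$ also occurs for the minimum $k$-union problem in the work of Chlamtáč, Dinitz and Makarychev [6], whose lower bound rests on an average-case conjecture. Our lower bound needs only P $\ne$ NP.

Section 2 fixes the notation, and Section 3 proves the hardness results. Sections 4 and 5 give the algorithms for $\Omega_1$ and $\Omega_\infty$.

## 2 Motifs and Samples

Let $\Sigma$ be a finite alphabet with at least two symbols. We write $[n]=\{1,\dots,n\}$, and $x[k]$ for the $k$th symbol of a string $x$. The set of strings whose length lies between $i$ and $j$ is $\Sigma^{[i,j]}$. The symbol $\log$ denotes the binary logarithm.

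**Definition 1** ([11]) Let
$$\Omega_1=\{z\mid \emptyset\ne z\subseteq\Sigma\},\qquad \Omega_\infty=\Omega_1\cup\{\Sigma^+\}\cup\{\Sigma^{[i,j]}\mid 1\le i\le j\}.$$
A *motif* of type $\Omega$ is a sequence $\pi=\pi_1\cdots\pi_k$ of *components* from $\Omega$. It *accepts* the strings $w_1\cdots w_k$ with $w_i\in\pi_i$ for all $i$, and *rejects* all other strings.

**Definition 2** A *sample* $S$ is a set of $m\geq1$ pairs $(\alpha,\beta)$ of nonempty strings with $\alpha\ne\beta$. A pair is *good* for $\pi$ if $\pi$ accepts $\alpha$ and rejects $\beta$. The number of good pairs is $\mathrm{cost}(S,\pi)$. Its maxima over the two types are $\mathrm{opt}_1(S)$ and $\mathrm{opt}_\infty(S)$.

A sample is *uniform* if all its strings have the same length. It is a *product sample* if $S=P\times N$ for disjoint sets $P$ and $N$. In that case we put $p=|P|$ and $q=|N|$, so that $m=pq$. An algorithm has *ratio* $\rho$ if its output always has cost at least $1/\rho$ times the optimum.

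The following standard incidence bound is the source of the exponent $1/4$. A *line* will always mean one of the $f^2$ nonvertical lines of the plane $\mathbb F_f^2$, where $f$ is prime.

**Lemma 1** *Let $X$ be a set of points and $Y$ a set of lines in $\mathbb F_f^2$. If no point of $X$ lies on a line of $Y$, then $|X||Y|\le f^3$.*

*Proof.* Assume $X\neq\emptyset$, and let $Z$ count the points of $X$ on a random line. The line contains a given point with probability $1/f$, and two given points with probability at most $1/f^2$. So $Z$ has mean $|X|/f$ and variance at most $|X|/f$. By Chebyshev's inequality, $|Y|/f^2\le\Pr[Z=0]\le f/|X|$. □

**Example 1** Consider binary strings whose positions are the lines. Let $P$ consist of the incidence vectors of the $f^2$ points, and $N$ of the $f^2$ strings with a single 1. A motif of type $\Omega_1$ with a component $\{1\}$ accepts at most $f$ positive examples. For any other motif of this type and of length $f^2$, no accepted point lies on a rejected line. Hence $\mathrm{opt}_1(P\times N)\le f^3=m^{3/4}$.

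## 3 Best Consensus Motifs are Hard to Approximate

**Theorem 1** *Let $\Sigma=\{0,1\}$ and fix $0<\varepsilon<1/8$.*

*(1) For uniform product samples with $|P|=|N|$, it is NP-hard to distinguish $\mathrm{opt}_1(S)\ge m^{1-\varepsilon}$ from $\mathrm{opt}_1(S)\le m^{3/4+\varepsilon}$.*

*(2) For product samples, it is NP-hard to distinguish $\mathrm{opt}_\infty(S)\ge(1-\varepsilon)m$ from $\mathrm{opt}_\infty(S)\le(\frac12+\varepsilon)m$.*

*(3) For uniform samples that need not be products, it is NP-hard to approximate $\mathrm{opt}_1(S)$ within $m^{1-\varepsilon}$.*

We use three published results.

**Label cover** ([3, 10]). For every $\eta>0$ there is a constant $R$ for which the following is NP-hard. The input is a bipartite graph with a nonempty relation $\Phi_e\subseteq[R]^2$ on each edge $e$. An edge is satisfied by a labeling of the vertices if the labels of its ends form a pair in $\Phi_e$. One must distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most a fraction $\eta$ of them.

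**Expanders** (Alon [1, Theorem 1.3]). Fix an even $d\ge4$ and $\delta>0$. For all sufficiently large $\nu$ one can construct, in deterministic polynomial time, a $d$-regular graph on $\nu$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+\delta$.

**Independent sets** (Zuckerman [14]). For every $\varepsilon>0$, approximating the independence number of an $m$-vertex graph within $m^{1-\varepsilon}$ is NP-hard.

Parts (1) and (2) start from the same auxiliary problem. A *choice system* consists of two sets $U$ and $E$ of equal size $\nu$, together with subsets $C(e,a)\subseteq U$ for $e\in E$ and $a\in[r]$. A set $A\subseteq U$ *permits* $e$ if $A\cap C(e,a)=\emptyset$ for some $a$. The next lemma is a variant of the known connection between label cover and red-blue set cover (see [5]).

**Lemma 2** *For every integer $g\ge2$ there is a constant $r$ such that the following two cases are NP-hard to distinguish, even if $\nu$ must exceed any prescribed constant.*

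*Yes: Some $A\subseteq U$ with $|A|\ge(1-1/g)\nu$ permits every element of $E$.*

*No: Every $A\subseteq U$ with $|A|\ge\nu/g$ permits fewer than $\nu/g$ elements of $E$.*

*Proof.* Take a label cover instance with $\eta=1/(9g^7)$ and edge set $E_0$. By adding unused labels we may assume $R=gk$ for an integer $k$. A *slot* is a triple $(e,v,b)$, where $v$ is an end of the edge $e$ and $b\in[R]$. This slot *names* the pair $(v,b)$.

Let $U_0$ be the set of all $k$-tuples of slots. For $e=(v,v')$ and $(b,b')\in\Phi_e$, let $C(e,(b,b'))$ consist of the tuples with an entry naming $(v,b)$ or $(v',b')$. Repeat sets if necessary, so that each edge has $r=R^2$ of them.

Suppose a labeling $\sigma$ satisfies all edges. The tuples with no entry naming any pair $(v,\sigma(v))$ form a set that permits every edge. Its density in $U_0$ is $(1-1/R)^k\ge1-1/g$.

Conversely, suppose a set $A\subseteq U_0$ of density at least $1/g$ permits at least a fraction $1/g$ of the edges. Let $\Lambda(v)$ be the set of labels $b$ such that no entry of a tuple in $A$ names $(v,b)$. Let $\ell$ be the average of $|\Lambda(v)|$ over all incident pairs $(e,v)$. Then
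$$1/g\le(1-\ell/R)^k\le \exp(-\ell/g),$$
so $\ell\le g\ln g\le g^2$. By Markov's inequality, at most a fraction $1/(2g)$ of the edges $(v,v')$ have $|\Lambda(v)|+|\Lambda(v')|>4g^3$.

Hence at least a fraction $1/(2g)$ of the edges are permitted and have $|\Lambda(v)||\Lambda(v')|\le4g^6$. For each of them, $\Phi_e$ meets $\Lambda(v)\times\Lambda(v')$. Label each vertex $v$ independently and uniformly from $\Lambda(v)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $1/(8g^7)>\eta$.

Finally, for a constant $c$, replace every element of $U_0$ by $c|E_0|$ copies and every edge by $c|U_0|$ copies. Both sides now have the same size, and the Yes case is preserved. So is the No case, because projecting a set of copies to $U_0$ does not lower its density or change the edges it permits. □

*Proof of Theorem 1.* For (1), we amplify the gap of Lemma 2 by walks on an expander, a technique due to Alon, Feige, Wigderson and Zuckerman [2]. Amplification controls only motifs without a component $\{1\}$. To control the others, we record a conflict between two walks only when they correspond to an incident point and line, as in Example 1. The main step is to show that enough conflicts survive.

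Let $\kappa=\lceil1/\varepsilon\rceil$, $g=2^\kappa$ and $d=g^2$. Take a choice system from Lemma 2 with $\nu\ge32$ sufficiently large. Construct a $d$-regular graph $G$ on $\nu$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt d=2g$. Identify each of $U$ and $E$ with its vertex set.

Let $t=\lceil\log\nu\rceil$, and let $\mathcal W$ be the set of walks with $t$ steps in $G$. Their number $M=\nu d^t$ is polynomial in $\nu$. We have $M\ge\nu^{2\kappa}$ and $4^t\le4\nu^2$.

CLAIM 1. A set of at most $\nu/g$ vertices contains at most $4\nu^3\sqrt M$ of these walks. A set of at least $(1-1/g)\nu$ vertices contains at least $M/(4\nu^3)$ of them.

*Proof.* Let $H$ be the adjacency matrix of $G$, and let $|A|\le\nu/g$. Every unit vector $\xi$ supported on $A$ satisfies
$$|\xi^{T}H\xi|\le\frac d\nu\Big(\sum_v\xi_v\Big)^2+2g\le\frac{d|A|}{\nu}+2g\le3g.$$
So the principal submatrix on $A$ has norm at most $3g$. The number of walks inside $A$ is therefore at most $\nu(3g)^t\le4\nu^3\sqrt M$.

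If $|A|\ge(1-1/g)\nu$, then $A$ spans at least $d\nu/2-d\nu/g>d\nu/4$ edges. Repeatedly deleting vertices of degree less than $d/4$ removes fewer than $d\nu/4$ edges. A nonempty subgraph of minimum degree at least $d/4$ remains, and it contains at least $(d/4)^t\ge M/(4\nu^3)$ walks. □

Choose a prime $f$ with $\sqrt M\le f\le2\sqrt M$. Assign distinct points $\mathrm{pt}(x)$ of $\mathbb F_f^2$ to the walks $x\in\mathcal W$, and distinct lines $\mathrm{line}(y)$ to the walks $y\in\mathcal W$. For $y=(e_0,\dots,e_t)$ and $\mathbf a=(a_0,\dots,a_t)\in[r]^{t+1}$, put
$$C(y,\mathbf a)=\bigcup_{j=0}^tC(e_j,a_j).$$
Our strings have one position for each pair $(y,\mathbf a)$ and one *tag position* for each walk. The examples are as follows.

- For $x\in\mathcal W$, the positive example $\alpha_x$ has 1 at its own tag position. It also has 1 at each position $(y,\mathbf a)$ such that $\mathrm{pt}(x)\in\mathrm{line}(y)$ and $x$ visits $C(y,\mathbf a)$. All its other symbols are 0.
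- For $y\in\mathcal W$, the negative example $\beta_y$ has 1 exactly at the positions $(y,\mathbf a)$ with $\mathbf a\in[r]^{t+1}$.

These $2M$ strings are distinct. They can be constructed in polynomial time, since $r$ is constant and $t=O(\log\nu)$. Let $S$ be the resulting product sample, so that $m=M^2$.

CLAIM 2. In the Yes case, $\mathrm{opt}_1(S)\ge m/(4\nu^3)$.

*Proof.* Let $A$ be the set given by the Yes case. For each $y$ choose $\mathbf a(y)$ with $C(y,\mathbf a(y))\cap A=\emptyset$. Take the motif with $\{0\}$ at all positions $(y,\mathbf a(y))$ and $\Sigma$ elsewhere. It rejects every $\beta_y$, and it accepts $\alpha_x$ whenever $x$ lies inside $A$. Now apply Claim 1. □

CLAIM 3. In the No case, $\mathrm{opt}_1(S)\le32\nu^3m^{3/4}$.

*Proof.* Let $\pi$ be a motif of type $\Omega_1$ with positive cost, so that its length is that of the examples. At each position at most $f$ positive examples have a 1. If $\pi$ has a component $\{1\}$, its cost is therefore at most $fM\le2M^{3/2}$.

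Assume now that all components are $\{0\}$ or $\Sigma$. Let $X$ be the set of walks $x$ with $\alpha_x$ accepted, and $Y$ the set of walks $y$ with $\beta_y$ rejected. The cost is $|X||Y|$. As $4\nu^2f^3\le32\nu^2M^{3/2}$, we may assume
$$|X||Y|>4\nu^2f^3.\tag{1}$$
For each $y\in Y$ choose $\mathbf a(y)$ such that $\pi$ has $\{0\}$ at $(y,\mathbf a(y))$. For $u\in U$ define
$$X_u=\{x\in X\mid x\text{ visits }u\},\qquad Y_u=\{y\in Y\mid u\in C(y,\mathbf a(y))\}.$$
If $x\in X_u$ and $y\in Y_u$, then $\mathrm{pt}(x)\notin\mathrm{line}(y)$, since otherwise $\alpha_x$ would have 1 at $(y,\mathbf a(y))$. Lemma 1 gives $|X_u||Y_u|\le f^3$.

Let $A=\{u\in U\mid |X_u|\ge|X|/(2\nu)\}$, and let $B\subseteq E$ be the set of elements permitted by $A$. Summing $|X_u|$ over $u\notin A$ shows that at least half of the walks in $X$ lie inside $A$. For $u\in A$, inequality (1) gives
$$|Y_u|\le\frac{2\nu f^3}{|X|}<\frac{|Y|}{2\nu}.$$
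Hence at least half of the walks $y\in Y$ satisfy $C(y,\mathbf a(y))\cap A=\emptyset$. These walks lie inside $B$.

In the No case, $A$ or $B$ has fewer than $\nu/g$ elements. By Claim 1, $\min\{|X|,|Y|\}\le8\nu^3\sqrt M$. Thus $|X||Y|\le8\nu^3M^{3/2}$. □

Since $m^\varepsilon\ge\nu^{4\kappa\varepsilon}\ge\nu^4\ge32\nu^3$, Claims 2 and 3 prove part (1).

For part (2), we adapt the device of [11] of restraining the gaps by examples of several lengths. Apply Lemma 2 with $g\ge1/\varepsilon$. Form one block of $2\nu+1$ consecutive positions for each $(e,a)\in E\times[r]$, and one tag block of the same length for each $u\in U$. Let $n$ be the total length.

The string $\alpha_u$ has 1 throughout the tag block of $u$ and throughout each block $(e,a)$ with $u\in C(e,a)$. The string $\beta_e$ has 1 at the central position of each block $(e,a)$, $a\in[r]$. All other symbols are 0. Put
$$P=\{\alpha_u\mid u\in U\}\cup\{0^{n+i}\mid i\in[\nu]\},\qquad N=\{\beta_e\mid e\in E\}\cup\{0^{n-i}\mid i\in[\nu]\}.$$
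These sets are disjoint, and $m=4\nu^2$.

In the Yes case, choose $a(e)$ with $C(e,a(e))\cap A=\emptyset$ for every $e$. Take the motif with $n$ components that has $\{0\}$ at the centers of the blocks $(e,a(e))$, has $\Sigma^+$ as its last component, and has $\Sigma$ elsewhere. It rejects all of $N$. It accepts every $0^{n+i}$ and every $\alpha_u$ with $u\in A$. Its cost is at least $(1-\frac1{2g})m$.

In the No case, let $\pi$ be a motif of type $\Omega_\infty$ with cost greater than $m/2$. It accepts more than half of $P$, and hence some $0^{n+i}$ and some $\alpha_u$. In particular, it has no component $\{1\}$. Let $\mu$ be the sum of the minimum lengths of its components. Then $\pi$ accepts $0^\ell$ for all $\mu\le\ell\le n$. Since $\pi$ rejects more than half of $N$, we have $n-\mu<\nu$.

A *layout* assigns an admissible length to every component so that the lengths sum to $n$. Layouts exist, because some $\alpha_u$ is accepted. The starting position of a component differs by at most $n-\mu<\nu$ between any two layouts.

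Fix one layout, and let $A=\{u\mid\pi\text{ accepts }\alpha_u\}$. If $\beta_e$ is rejected, the fixed layout places a component $\{0\}$ at the center of some block $(e,a)$. Every layout then places this component inside that block. Hence $A\cap C(e,a)=\emptyset$, so $A$ permits $e$. Consequently $\pi$ accepts fewer than $\nu/g$ strings $\alpha_u$ or rejects fewer than $\nu/g$ strings $\beta_e$. Its cost is at most $(1+1/g)\nu\cdot2\nu=(\frac12+\frac1{2g})m$. This proves part (2).

For part (3), take a graph on $[m]$. Let $\alpha_v$ be the indicator string of the neighbors of $v$, and obtain $\beta_v$ from it by changing position $v$ to 1. Let $S=\{(\alpha_v,\beta_v)\mid v\in[m]\}$. If $(\alpha_v,\beta_v)$ is good for a motif of type $\Omega_1$, its $v$th component is $\{0\}$. The motif then rejects $\alpha_u$ for every neighbor $u$ of $v$. So the good pairs form an independent set. Conversely, placing $\{0\}$ on an independent set and $\Sigma$ elsewhere makes all pairs of that set good. Thus $\mathrm{opt}_1(S)$ is the independence number, and [14] applies. □

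The exponent in (3) is optimal, since a motif spelling out one positive example has cost at least 1. The next section shows that the exponent in (1) is optimal as well.

## 4 Approximating Best Consensus Motifs of Type $\Omega_1$

Both of our algorithms begin with simple tests. Either one of these yields a good motif, or the examples are concentrated around a single string.

Fix a product sample and a number $0<\theta\le1/4$. A set $T$ of strings *splits* a pair if it contains exactly one of its two strings. We call $T$ *useful* if it splits at least $\theta m$ pairs. We call it *small* if $|T\cap P|<\theta p$ and $|T\cap N|<\theta q$, and *large* if its complement is small.

**Lemma 3**

*(a) A set that is not useful is small or large.*

*(b) Suppose none of $T_0\subseteq\dots\subseteq T_k$ is useful, $T_0$ is small and $T_k$ is large. Then some $T_i\setminus T_{i-1}$ contains more than a fraction $1-2\theta$ of each of $P$ and $N$.*

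*(c) If the sample is uniform of length $n$, one can find in polynomial time either a motif of type $\Omega_1$ with cost at least $\theta m/2$, or a string $\gamma\in\Sigma^n$ with the following property. At each position, fewer than $2\theta p$ positive and fewer than $2\theta q$ negative examples differ from $\gamma$.*

*Proof.* Let $a$ and $b$ be the fractions of $P$ and $N$ in $T$. The fraction of split pairs is $a(1-b)+(1-a)b$. This is at least $\min\{a,1-a\}$ and at least $\min\{b,1-b\}$. If $T$ is not useful, both $a$ and $b$ therefore lie outside $[\theta,1-\theta]$. They lie on the same side, since $(1-\theta)^2\ge\theta$. This proves (a). For (b), take the first large $T_i$.

For (c), let $\Sigma=\{\sigma_1,\dots,\sigma_s\}$. For each position $k$, consider the sets
$$T_i=\{x\in\Sigma^n\mid x[k]\in\{\sigma_1,\dots,\sigma_i\}\},\qquad 0\le i\le s.$$
If $T_i$ is useful, then $0<i<s$, and both $T_i$ and $\Sigma^n\setminus T_i$ are defined by motifs of type $\Omega_1$. Every split pair is good for one of these two motifs. If none of these sets is useful, (b) supplies the symbol $\gamma[k]$ for each $k$. □

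**Theorem 2** *The following can be done in deterministic polynomial time.*

*(1) Given a uniform product sample with $q\ge2$, find a motif $\pi$ of type $\Omega_1$ with*
$$\mathrm{cost}(S,\pi)\ge\frac{m}{8\sqrt{\min\{p,q\}}}\ge\frac{m^{3/4}}8.$$

*(2) Given any product sample, approximate the BCM problem for $\Omega_1$ with ratio $16\sqrt{\min\{p,q\}}\le16m^{1/4}$.*

*Proof.* Put $\rho=\sqrt{\min\{p,q\}}$.

For (1), apply Lemma 3(c) with $\theta=1/(4\rho)$. If it returns a motif, we are done. Otherwise it returns $\gamma$. Let $N'=N\setminus\{\gamma\}$ and $h=\lceil\rho/2\rceil$. Then $\rho/2\le h\le\rho$, and $|N'|\ge q-1\ge\lceil q/2\rceil\ge h$.

For $\beta\in N'$, choose a position $k(\beta)$ where $\beta$ differs from $\gamma$. Let $K(\beta)$ be the set of positive examples that differ from $\gamma$ there, so that $|K(\beta)|<p/(2\rho)$. For $B\subseteq N'$, let $\pi_B$ require the symbol of $\gamma$ at each position $k(\beta)$ with $\beta\in B$, and allow every symbol elsewhere. This motif rejects $B$ and accepts all positive examples outside $\bigcup_{\beta\in B}K(\beta)$.

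Case 1. $q\le p$: Take any $B\subseteq N'$ of size $h$. At most $hp/(2\rho)\le p/2$ positive examples are rejected. The cost of $\pi_B$ is at least $ph/2\ge p\rho/4=m/(4\rho)$.

Case 2. $p<q$: On average, a positive example belongs to $K(\beta)$ for at most $|N'|/(2\rho)$ choices of $\beta$. Let $A$ consist of the $h$ positive examples for which this number is least. Then $K(\beta)$ meets $A$ for at most $h|N'|/(2\rho)\le|N'|/2$ choices of $\beta$. Let $B$ consist of the remaining ones. The cost of $\pi_B$ is at least $hq/4\ge\rho q/8=m/(8\rho)$.

For (2), we compute a candidate for each length $\ell$ occurring in $P$ and output the best one. Let $P_\ell$ and $N_\ell$ be the sets of positive and negative examples of length $\ell$. A motif of type $\Omega_1$ and length $\ell$ has cost at most $|P_\ell|q$.

- If $|N_\ell|\le q/2$, the motif with $\ell$ components $\Sigma$ has cost at least $|P_\ell|q/2$.
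- If $|N_\ell|>q/2$ and $q\ge2$, then $|N_\ell|\ge2$. Part (1), applied to $P_\ell\times N_\ell$, gives cost at least $|P_\ell|q/(16\rho)$.
- Otherwise $N=N_\ell=\{\beta\}$. A motif of length $\ell$ rejecting $\beta$ excludes $\beta[k]$ at some position $k$. Enlarging that component to $\Sigma\setminus\{\beta[k]\}$, and all others to $\Sigma$, does not lower the cost. Trying every $k$ therefore gives the best motif of length $\ell$. □

By Example 1, the bound $m^{3/4}/8$ in (1) is optimal up to a constant factor, regardless of running time.

## 5 Approximating Best Consensus Motifs of Type $\Omega_\infty$

A motif of type $\Omega_1$ can require agreement with a string $\gamma$ in all of several places. We show that variable gaps can require disagreement in one of several places, without specifying which.

Fix $\gamma\in\Sigma^n$. Its *runs* $R_1,\dots,R_\tau$ are the maximal intervals of positions on which it is constant, listed from left to right. For $x\in\Sigma^n$, let
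$$D(x)=\{j\in[\tau]\mid x\text{ differs from }\gamma\text{ somewhere in }R_j\},$$
$$D^+(x)=\{j\in[\tau]\mid |j-i|\le1\text{ for some }i\in D(x)\}.$$

**Lemma 4** *Let $J\subseteq\{2,\dots,\tau-1\}$ be nonempty, with any two elements differing by at least 3. One can construct in polynomial time motifs $\pi_J^\wedge$ and $\pi_J^\vee$ of type $\Omega_\infty$ such that the following hold for all $x\in\Sigma^n$.*

*(a) $\pi_J^\wedge$ accepts $x$ if and only if $D(x)\cap J=\emptyset$.*

*(b) $\pi_J^\vee$ rejects $x$ if $D(x)\cap J=\emptyset$.*

*(c) $\pi_J^\vee$ accepts $x$ if $D^+(x)\cap J=\{j\}$ for some $j\in D(x)$.*

*Proof.* For (a), require the symbols of $\gamma$ on the runs indexed by $J$ and put $\Sigma$ elsewhere.

Let $J=\{j_1<\dots<j_k\}$. Let $l_i$ be the position just before $R_{j_i}$, and $r_i$ the position just after it. Let $z_i$ consist of all symbols except the one that $\gamma$ has on $R_{j_i}$. Since runs are maximal, $\gamma[l_i],\gamma[r_i]\in z_i$. The spacing of $J$ gives $l_{i+1}>r_i$. Writing $\langle a\rangle$ for $\Sigma^{[a,n]}$, define
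$$\pi_J^\vee=\langle l_1\rangle\,z_1\,\langle l_2-r_1\rangle\,z_2\cdots\langle l_k-r_{k-1}\rangle\,z_k\,\langle n-r_k+1\rangle.$$
This motif accepts $x\in\Sigma^n$ exactly when there are positions $y_1,\dots,y_k$ with $x[y_i]\in z_i$ for all $i$ and
$$y_1>l_1,\qquad y_{i+1}-y_i>l_{i+1}-r_i\quad(1\le i<k),\qquad y_k<r_k.\tag{2}$$

Suppose that $D(x)\cap J=\emptyset$ and such positions exist. No $y_i$ lies in $R_{j_i}$. So $y_i>l_i$ implies $y_i\ge r_i$, which for $i<k$ implies $y_{i+1}>l_{i+1}$. By induction $y_k\ge r_k$, contradicting (2). This proves (b).

For (c), let $j=j_h$, and choose $y_h\in R_{j_h}$ where $x$ differs from $\gamma$. Put $y_i=r_i$ for $i<h$ and $y_i=l_i$ for $i>h$. For $i\ne h$ we have $j_i\notin D^+(x)$, so $x$ agrees with $\gamma$ at $l_i$ and $r_i$. Thus $x[y_i]\in z_i$ for all $i$. Moreover $l_i\le y_i\le r_i$, where the first inequality is strict for $i\le h$ and the second is strict for $i\ge h$. These inequalities imply (2). □

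It remains to choose $J$ so that it isolates a difference between $\alpha$ and $\beta$ for many pairs. We sample at one of logarithmically many rates, as in the isolation technique of Valiant and Vazirani [13] and the unique coverage algorithm of [7]. As in [11], conditional expectations make the choice deterministic.

**Theorem 3** *Given a product sample $S$ whose strings have length at most $n$, one can find in deterministic polynomial time a motif $\pi$ of type $\Omega_\infty$ with*
$$\mathrm{cost}(S,\pi)\ge\frac{m}{7500\,\log(2\min\{m,n\})}.$$

*Proof.* We use $\theta=1/10$ throughout. Whenever Step 1 or Step 2 finds a motif, its cost already exceeds the claimed bound, and the algorithm stops.

*Step 1: a common length.* Test the sets $\Sigma^{[1,\ell]}$ for $1\le\ell<n$. If one is useful, then $\Sigma^{[1,\ell]}$ or $\Sigma^{[\ell+1,n]}$, taken as a motif, has cost at least $m/20$.

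Otherwise apply Lemma 3(b) to $\emptyset\subseteq\Sigma^{[1,1]}\subseteq\dots\subseteq\Sigma^{[1,n]}$. It gives a length $n'$ shared by more than $4/5$ of $P$ and more than $4/5$ of $N$. Discard the examples of other lengths. A uniform product sample with $m'\ge16m/25$ pairs remains, and from now on all notions refer to it.

*Step 2: few examples differ in each run.* Lemma 3(c) gives a motif of cost at least $m'/20$, or a string $\gamma$. In the latter case, for each interval $I$ of positions, let $T_I\subseteq\Sigma^{n'}$ be the set of strings that differ from $\gamma$ somewhere in $I$.

Suppose $I$ lies within a run with symbol $b$, and put $z=\Sigma\setminus\{b\}$. The set $\Sigma^{n'}\setminus T_I$ is defined by a motif of type $\Omega_1$. Within $\Sigma^{n'}$, the set $T_I$ is a union of at most three sets defined by motifs. Indeed, a difference at position 1, or at position $n'$, is described by a motif of type $\Omega_1$. If the remaining positions of $I$ are $i,\dots,i'$, a difference among them is described by $\Sigma^{[i-1,i'-1]}\,z\,\Sigma^+$.

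Every pair split by $T_I$ is good for one of these at most four motifs. So a useful $T_I$ gives cost at least $m'/40$. We test all intervals that lie within runs, and may assume that none gives a useful set.

CLAIM 4. The set $T_{R_j}$ is small for every run $R_j$.

*Proof.* Otherwise it is large, by Lemma 3(a). Apply Lemma 3(b) to the sets $T_I$, where $I$ ranges over the initial segments of $R_j$, beginning with the empty one. We obtain a single position at which more than $4/5$ of the positive examples differ from $\gamma$. By the choice of $\gamma$, fewer than $1/5$ do. □

*Step 3: weights.* We choose positive weights $w_1,\dots,w_\tau$, and write $w(K)=\sum_{j\in K}w_j$ and $\omega=w([\tau])$. We need three properties:

1. $w_j\le2w_i$ whenever $|i-j|=1$;
2. $w(D(x))\ge1$ for every example $x\ne\gamma$;
3. $\omega\le6\min\{m,n\}$.

If $n\le m$, take $w_j=1$ for all $j$. Otherwise choose an index $j(x)\in D(x)$ for each example $x\ne\gamma$, and put
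$$w_j=\sum_{x\ne\gamma}2^{-|j-j(x)|}.$$
The first two properties are immediate, and $\omega\le3(p+q)\le6m$.

For a pair $(\alpha,\beta)$, let $\Delta$ be the symmetric difference of $D(\alpha)$ and $D(\beta)$, and let $F=D^+(\alpha)\cup D^+(\beta)$. Call the pair *regular* if
$$1,\tau\notin D(\alpha)\cup D(\beta)\qquad\text{and}\qquad w(D(\alpha)\cap D(\beta))\le\tfrac12w(D(\alpha)).$$

CLAIM 5. At least $2m'/5$ pairs are regular. Every regular pair satisfies $1\le w(F)\le10w(\Delta)$.

*Proof.* By Claim 4, the first condition fails for at most a fraction $4/10$ of the pairs. For fixed $\alpha$, the same claim shows that the average of $w(D(\alpha)\cap D(\beta))$ over $\beta$ is at most $w(D(\alpha))/10$. By Markov's inequality, the second condition fails for at most a fraction $2/10$ of the pairs. (It never fails when $D(\alpha)=\emptyset$.)

Let $K=D(\alpha)\cup D(\beta)$. Since $\alpha\ne\beta$, property 2 gives $w(F)\ge w(K)\ge1$. Property 1 gives $w(F)\le5w(K)$, and regularity gives $w(\Delta)\ge w(K)/2$. □

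Group the regular pairs by the value of $\lfloor\log w(F)\rfloor$, and let $Q$ be a largest group. Then
$$|Q|\ge\frac{2m'}{5(1+\log\omega)}.$$
If $i$ is the common value on $Q$, put $\lambda=2^{-i-2}$. Every pair in $Q$ has $1/4\le\lambda w(F)<1/2$.

*Step 4: isolation.* For $1<j<\tau$, let $X_j$ be independent $\{0,1\}$-valued random variables with $\Pr[X_j=1]=\min\{1,\lambda w_j\}$. Put $X_1=X_\tau=0$ and $J=\{j\mid X_j=1\}$. For $(\alpha,\beta)\in Q$, define
$$\psi_{\alpha,\beta}=\sum_{j\in\Delta}X_j\Big(1-\sum_{k\in F\setminus\{j\}}X_k\Big).$$
Call the pair *isolated* if $J\cap F=\{j\}$ for some $j\in\Delta$. Then $\psi_{\alpha,\beta}=1$ for an isolated pair, and $\psi_{\alpha,\beta}\le0$ for any other pair. Since $1,\tau\notin\Delta$ and $\lambda w_j<1/2$ on $F$, Claim 5 gives
$$\mathrm E[\psi_{\alpha,\beta}]\ge\lambda w(\Delta)\,(1-\lambda w(F))\ge\frac1{40}\cdot\frac12=\frac1{80}.$$

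The sum $\Psi=\sum_{(\alpha,\beta)\in Q}\psi_{\alpha,\beta}$ is a multilinear polynomial of degree at most two. All probabilities are rationals of polynomial length, so the conditional expectations of $\Psi$ can be computed in polynomial time. Fix the variables one at a time, never decreasing the conditional expectation. This yields a set $J$ with at least $|Q|/80$ isolated pairs.

Split $J$ into its residue classes modulo 3, and construct the two motifs of Lemma 4 for each nonempty class. Consider an isolated pair with $J\cap F=\{j\}$, and let $J'$ be the class containing $j$.

- If $j\in D(\beta)\setminus D(\alpha)$, the pair is good for $\pi_{J'}^\wedge$, by Lemma 4(a).
- If $j\in D(\alpha)\setminus D(\beta)$, the pair is good for $\pi_{J'}^\vee$, by Lemma 4(b) and (c).

The best of these at most six motifs therefore has cost at least
$$\frac{|Q|}{480}\ge\frac{m}{1875(1+\log\omega)}.$$
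By property 3, $1+\log\omega\le4\log(2\min\{m,n\})$, and the theorem follows. □

Since no motif has cost greater than $m$, we obtain the following.

**Corollary 1** *On product samples, the BCM problem for $\Omega_\infty$ can be approximated in deterministic polynomial time with ratio $O(\log m)$.*

## 6 Conclusion

For product samples we have determined the approximation threshold of the BCM problem for $\Omega_1$: ratio $O(m^{1/4})$ is achievable, and every smaller exponent is NP-hard, already over two symbols. Variable gaps bring the achievable ratio down to $O(\log m)$. They can also raise the optimum itself from $m^{3/4}$ to $\Omega(m/\log m)$, as Example 1 and Theorem 3 show.

Two questions about $\Omega_\infty$ remain open. On product samples our bounds leave the best ratio between $2$ and $O(\log m)$, and we do not know whether some motif is always good for a constant fraction of the pairs. For samples that are not products, Theorem 3 does not apply, and we have no comparable guarantee.
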